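# The Weathered Rosetta Stone: Exact Identifiability Conditions for Multi-View Nonlinear ICA with Dependent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view nonlinear ICA, each view is produced by corrupting the coordinates of a latent vector with independent noise and applying an unknown invertible map. Gresele et al. (2019) showed that the mixing can be undone if the sources are independent and the noise satisfies a differential rank condition. We replace these hypotheses by a necessary and sufficient condition, which allows arbitrarily dependent sources and involves no derivatives. With one noiseless and one noisy view, the sources are identifiable if and only if at most one noise channel is Gaussian. A corresponding exact criterion holds for three or more noisy views under merely measurable mixing, provided the channels admit unbiased estimators. For additive noise, three views give identifiability up to permutation, scale and shift, where the original result used infinitely many. The criterion fails for two noisy views, but we show that two identically corrupted views still undo the mixing for a broad class of dependent sources.

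## 1 INTRODUCTION

This paper studies the generative model

$$s=(s_1,\dots,s_D)\sim P, \tag{1}$$

$$z_{vi}=g_{vi}(s_i,n_{vi}), \tag{2}$$

$$x_v=f_v(z_{v1},\dots,z_{vD}),\qquad v=1,\dots,N. \tag{3}$$

The noise variables $n_{vi}$ are independent of each other and of $s$. The mixing functions $f_v$ are invertible, and only the views $x_v$ are observed. Every ingredient of the model is unknown, and $P$ need not be a product distribution.

One view does not determine the mixing, even for independent sources [10]. Gresele, Rubenstein, Mehrjou, Locatello and Schölkopf [5] proved that two views do, if the sources are independent and a condition called *Sufficiently Distinct Views* (SDV) holds. For additive noise, they also recovered the sources up to affine maps from infinitely many views. They left the treatment of finitely many views, and of non-additive noise in that setting, to future work.

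SDV is not a necessary condition. It asks for twice differentiable log-densities, which excludes Laplace and uniform noise. It also fails as soon as two channels are one-parameter exponential families, such as Poisson counts, binary responses or multiplicative gamma noise. Later results that admit dependent sources assume a known form of the noise [14, 20] or impose other differential conditions [15].

Our main contribution is to determine exactly which sources are identifiable. A source fails to be identifiable only if it and some other source are observed through Gaussian channels whose noise levels are proportional across the views. The distribution of the sources plays no role in this criterion. In the image used in [5], the letters of the inscription may depend on each other in any way, and we can tell them apart because each has eroded separately.

Section 2 recalls SDV and introduces our main tool. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limits. All proofs are in the appendix.

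## 2 NONLINEAR ICA WITH RÉNYI DIVERGENCES

Let $p_i(z_i\mid s_i)$ be the density of the $i$-th corruption in a noisy view. In the form used in the proof of [5, Theorem 1], SDV says that for every $s$ the $2D$ functions of $z$

$$\partial_{s_i}\log p_i(z_i\mid s_i),\qquad \partial_{s_i}^2\log p_i(z_i\mid s_i),\qquad i=1,\dots,D,$$

are linearly independent. Following [11], that proof differentiates the log density ratio learned by a contrastive classifier.

We use integrals of densities instead. For $0<\alpha<1$, put

$$R_\alpha(\mu,\nu)=-\log\int (d\mu)^\alpha(d\nu)^{1-\alpha}.$$

This is a multiple of the Rényi divergence. It is nonnegative and vanishes only for $\mu=\nu$. It is finite unless $\mu$ and $\nu$ are mutually singular, and it is continuous in total variation where finite. It is also additive over products and unchanged by invertible maps.

Consequently, the divergence between the conditional laws of a view at two values of $s$ is a sum of one term per source, whatever the mixing. We will show that only Gaussian channels allow two essentially different decompositions of this kind.

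## 3 NONLINEAR ICA WITH MULTIPLE VIEWS OF DEPENDENT SOURCES

Write $K_{vi}(t)$ for the law of $g_{vi}(t,n_{vi})$. As in [5], we call this channel a *corrupter* and its output a *corruption*. Corruptions and views may take values in any standard Borel spaces. Our standing assumptions are as follows.

* $P$ is concentrated on a connected open set $\Omega\subset\mathbb R^D$ and gives positive mass to each nonempty open subset of $\Omega$. The projection of $\Omega$ on the $i$-th axis is denoted by $I_i$.
* Each map $t\mapsto K_{vi}(t)$ is continuous in total variation and locally injective on $I_i$.
* There are measurable unmixing maps $h_v$ with $h_v(x_v)=z_v$ almost surely. We allow $f_v$ to take further independent noise, private to view $v$, as an additional input.

Let $Q_v(s)$ be the conditional law of $x_v$ given $s$. A *competitor* is a second model of the same kind, marked by tildes, with the same joint law of the observed views. A *matching* is a homeomorphism $\phi:\Omega\to\tilde\Omega$ that carries $P$ to $\tilde P$ and satisfies

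$$Q_v(s)=\tilde Q_v(\phi(s))\qquad\text{for all }s\in\Omega\text{ and all }v. \tag{4}$$

A matching *preserves source $i$* if one of its coordinates has the form $\phi_{\pi(i)}(s)=\tau_i(s_i)$ on $\Omega$, with $\tau_i$ continuous and strictly monotone.

We treat three settings.

I. One view is noiseless. We give an exact criterion for each source (Section 3.1).

II. Two views are corrupted in the same way. We give a sufficient condition for undoing both mixings (Section 3.2).

III. At least three views are noisy. The exact criterion of the first setting applies again (Section 3.3).

### 3.1 ONE NOISELESS VIEW

Suppose that $x_0=f_0(s)$ is observed together with $N\ge1$ noisy views. Here $f_0$ and the competitor's $\tilde f_0$ are homeomorphisms from $\Omega$ and $\tilde\Omega$ onto the same space.

**Theorem 1.** *For every competitor, $\phi=\tilde f_0^{-1}\circ f_0$ is a matching. It preserves source $i$ for every competitor if and only if $i$ belongs to no rotatable pair (Definition 2).*

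*In particular, with one noiseless and one noisy view, all sources are identifiable up to permutation and component-wise invertible maps if and only if at most one corrupter is Gaussian.*

Appendix C contains the proof.

**Definition 2 (Gaussian corrupters and rotatable pairs).** A corrupter $K$ is *Gaussian with mean $m$* on an interval if $m$ is continuous and strictly monotone there, and

$$dK(t)=\exp\big(m(t)T-\tfrac12m(t)^2\big)\,d\nu$$

for a probability measure $\nu$ and a statistic $T$ that is standard normal under $\nu$. Thus $T$ is sufficient and has law $\mathcal N(m(t),1)$ under $K(t)$. If no interval is mentioned, the whole of $I_i$ is meant.

Two indices $i\ne i'$ form a *rotatable pair* if there are functions $m_i,m_{i'}$ and numbers $\lambda_v>0$ such that, in every noisy view $v$, the corrupters $K_{vi}$ and $K_{vi'}$ are Gaussian with means $\lambda_vm_i$ and $\lambda_vm_{i'}$.

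SDV implies that at most one corrupter is Gaussian (Appendix A.1), so the criterion covers the corrupters admitted by [5, Theorem 1]. It also covers Laplace, uniform, gamma, Poisson and Bernoulli channels, whose log-likelihood ratios are not normally distributed. The noisy view may, for example, consist of just $D$ bits scrambled by an unknown bijection. No non-Gaussianity is assumed of the competitor.

### 3.2 TWO NOISY VIEWS

For two noisy views, the argument of [5, Theorem 5] rests on the factorization of $p(z_2\mid z_1)$ over components. This factorization is lost when the sources are dependent. The absence of rotatable pairs is then no longer sufficient, as Appendix A.3 shows.

A positive result holds if the two views are corrupted in the same way. In this section both the model and the competitor satisfy the following conditions, where $P_i$ is the law of $s_i$ and $P_0=\bigotimes_iP_i$.

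* **(R1)** $f_1$ and $f_2$ are smooth diffeomorphisms of $\mathbb R^D$.
* **(R2)** $K_{1i}=K_{2i}$, with a Lebesgue density $p_i(z\mid t)$ such that $z\mapsto p_i(z\mid\cdot)$ is a smooth map from $\mathbb R$ to $L^2(P_i)$.
* **(R3)** $C^{-1}P_0\le P\le CP_0$ for some finite $C$, which may be arbitrarily large.

**Theorem 3.** *Suppose that the rigid points of the model (Definition 4) are dense in $\mathbb R^D$. Then for every competitor there is a permutation $\pi$, common to both views, such that coordinate $\pi(i)$ of $\tilde f_v^{-1}\circ f_v(z)$ is an invertible function of $z_i$ alone.*

**Definition 4 (Rigid points).** Fix $z\in\mathbb R^D$. For $k\ge0$, let $\delta_{i,k}$ be the distance in $L^2(P_i)$ from $\partial_z^kp_i(z_i\mid\cdot)$ to the span of the derivatives of order less than $k$. Put $\kappa_{i,k}=\delta_{i,k}/\delta_{i,k-1}$ for $k\ge1$. The point $z$ is *rigid* if all $\delta_{i,k}$ are positive and no indices $a\neq b$ satisfy either of the following:

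1. $\kappa_{a,k}\asymp\sqrt k$ and $\kappa_{b,k}\asymp\sqrt k$;
2. $\sup_k\kappa_{a,k}<\infty$ and $\inf_k\kappa_{b,k}/k>0$.

Here $\asymp$ means that the ratio is bounded above and below by positive constants. The first growth pattern is that of Hermite polynomials. It occurs for Gaussian sources with Gaussian noise, where rotations can indeed be undetectable.

The idea of the proof is that dependence among the sources changes the relevant distances by a bounded factor, uniformly in $k$. Mixing two coordinates changes them by an unbounded factor, except in the two cases listed.

**Corollary 5.** *Let the density of $s$ be bounded above and away from zero on a bounded box $\Omega$. Let $z_{vi}=s_i+n_{vi}$, where $n_{1i}$ and $n_{2i}$ are both distributed as a nondegenerate normal variable plus an arbitrary independent variable. Then (R2) and (R3) hold and every point is rigid, so Theorem 3 applies to any mixing satisfying (R1).*

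The competitor's noise need not be additive. Both results are proved in Appendix D.

### 3.3 MULTIPLE NOISY VIEWS

Now let $N\ge3$, with no noiseless view. We drop (R1)–(R3), so the mixings are only measurable and the dependence among the sources is unrestricted. The model and the competitor satisfy two conditions.

* **(M1)** $\Omega$ is the interior of its closure. Each $K_{1i}$ extends to an injective map on $\overline{I_i}$ that is continuous in total variation. No sequence $K_{1i}(t_k)$ with $|t_k|\to\infty$ converges in total variation.
* **(M2)** For each $i$ there is a countable family of bounded Borel functions separating the points of $I_i$, with the following property. For each finite product $a$ of its members and each $v\le3$, there is a statistic $a^v(z_{vi})$ with finite moments of all orders and $\mathbb E[a^v(z_{vi})\mid s]=a(s_i)$.

The requirements on the corrupters hold for additive noise with any density whose characteristic function vanishes on no interval (Appendix A.2). Condition (M2) is not tied to additivity. For a bounded source, it holds whenever every power of $s_i$ has an unbiased estimator with all moments, as it does for Poisson counts.

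**Theorem 6.** *For every competitor there is exactly one matching. It preserves source $i$ for every competitor if and only if $i$ belongs to no rotatable pair. The statement is false if three views are replaced by two.*

The proof is in Appendix E. Once the sources are identified, so are the unmixing maps.

Call a corruption *minimal* if countably many of the likelihood ratios $dK_{vi}(t)/d\nu_{vi}$ separate its values outside a null set, where $\nu_{vi}$ is its marginal law. This says that the corruption is a minimal sufficient statistic for its source.

**Corollary 7.** *In the setting of Theorem 1 or Theorem 6, suppose that there is no rotatable pair and that $\Omega$ is a product of intervals. If the corruptions of both models are minimal, then $h_{vi}(x_v)$ and $\tilde h_{v,\pi(i)}(x_v)$ are almost surely measurable functions of each other.*

For additive noise, the component-wise nonlinearity disappears as well.

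**Corollary 8.** *Let $N\ge3$. Suppose that both models have $\Omega=\mathbb R^D$ and $z_{vi}=s_i+n_{vi}$, and that each noise has a density and a characteristic function that vanishes on no interval. In the first model, suppose there are no $i\ne i'$ for which all $n_{vi},n_{vi'}$ are normal with $\operatorname{Var}n_{vi}/\operatorname{Var}n_{vi'}$ independent of $v$. Then*

$$\phi_{\pi(i)}(s)=a_is_i+b_i,\qquad \tilde h_{v,\pi(i)}(x_v)=a_ih_{vi}(x_v)+b_i+c_{vi}\quad\text{a.s.}$$

*for a permutation $\pi$ and constants $a_i\ne0$, $b_i$, $c_{vi}$. Moreover, $\tilde n_{v,\pi(i)}$ has the law of $a_in_{vi}+c_{vi}$.*

See Appendix F for both proofs. The affine conclusion of [5, Theorem 8] uses infinitely many views, independent sources, SDV and bounded noise variances. Corollary 8 needs none of these, although it does assume full support and the condition on characteristic functions.

## 4 RELATED WORK

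### 4.1 NONLINEAR ICA AND CONTRASTIVE LEARNING

The closest work is [5], whose model and three settings we adopt. Its argument for one noiseless view, like that of [11], would tolerate dependent sources. The gain in Theorem 1 is therefore the exact criterion and the removal of smoothness. When all views are noisy, the arguments of [5] use independence in an essential way.

Hyvärinen and Morioka [9] and Hälvä et al. [6] treat independent source processes, under conditions on mixed second derivatives of log-densities. Morioka and Hyvärinen [15] allow dependent variables in a pairwise model, with differential conditions on the interaction and a nondegeneracy condition on the graph.

Matthes, Han and Shen [14], extending [20], allow arbitrary source distributions and an additional non-factorizing weight in the conditional law. Their component-wise result assumes a known interaction $\sum_i(|s_i-z_i|/\sigma_i)^\beta$ with $\beta\neq2$. All of these results give sufficient conditions. Other multi-view results identify shared blocks or subspaces [7, 18].

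### 4.2 MULTI-VIEW LATENT VARIABLE MODELS

Theorem 1 has the form of Comon's condition for linear ICA [2], with Gaussianity moved from the sources to the channels. Rotatable pairs are the nonlinear counterpart of a failure of the noise diversity condition that Richard et al. [16] use for linear mixing.

Identification from repeated measurements goes back to Kotlarski [12]. Three conditionally independent measurements are used by Allman, Matias and Rhodes [1] and by Hu and Schennach [8]. Zheng et al. [19] build on [8], and separate individual components by adding structural sparsity or an auxiliary variable, with independent or conditionally independent sources.

Lemma 12 below belongs to this tradition. Its hypothesis (M2) is stronger than injectivity of the channels and permits a short direct proof. What Theorem 6 adds is that the individual components then require no further structure.

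### 4.3 PRODUCT DECOMPOSITIONS

Proposition 11 is modelled on de Rham's theorem, in which a product decomposition is unique apart from a Euclidean factor. A version for metric spaces is given in [4]. Hellinger transforms and differentiability in quadratic mean are tools of Le Cam [13]. Attaching local invariants to a kernel through its successive derivatives, as in Definition 4, is familiar from Frenet frames and from Cowen and Douglas [3].

## 5 DISCUSSION AND CONCLUSION

In multi-view nonlinear ICA, the latent coordinates are determined by the independence of the noise. Given a noiseless view, or three noisy views satisfying (M1) and (M2), rotatable Gaussian pairs are the only obstruction.

Our statements concern the population distribution, and we do not analyze an algorithm. Our competitors are generative models, whereas [5] phrases its results for a classifier with an additive regression function. When all views are noisy, we identify the unmixing maps and the joint law of sources and views. The realized value of $s$ is in general not a function of finitely many noisy views.

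The case of two noisy views is only partly resolved. Theorem 3 is a sufficient condition, and it assumes equal corrupters and a bounded density ratio. An exact criterion for that case remains open.

# APPENDIX

## A ON THE ASSUMPTIONS

### A.1 SDV IMPLIES THE CRITERION

Smooth positive conditional densities are continuous in total variation by Scheffé's lemma. Under SDV, $\partial_t\log p_i(\cdot\mid t)$ is not identically zero for any $t$, which gives local injectivity.

Suppose that corrupter $i$ is a one-parameter exponential family with statistic $T_i$. Then both derivatives in SDV lie in the span of $1$ and $T_i$. Two such corrupters would place four linearly independent functions in a space of dimension three. Hence SDV allows at most one such corrupter, and in particular at most one Gaussian one.

### A.2 ADDITIVE NOISE

The translates of a density are distinct and continuous in $L^1$, and they have no limit in total variation at infinity. This gives the requirement on the corrupters in (M1).

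If the three characteristic functions vanish on no interval, their zero sets are closed and nowhere dense. By Baire's theorem, there is $\omega\ne0$ none of whose rational multiples is a zero. The functions $\cos(r\omega t)$ and $\sin(r\omega t)$, $r\in\mathbb Q$, separate points. Their products are linear combinations of the functions $e^{\mathrm ir\omega t}$, which have the bounded unbiased estimators $e^{\mathrm ir\omega z_{vi}}/\mathbb Ee^{\mathrm ir\omega n_{vi}}$. This proves (M2).

An additive corrupter on $\mathbb R$ with noise density $q$ is Gaussian only if $q$ is normal. Indeed, a Gaussian corrupter satisfies

$$R_{1/2}(K(t),K(t'))=\tfrac18(m(t)-m(t'))^2, \tag{5}$$

so translation invariance forces $m$ to be affine. We may normalize it to $m(t)=ct$ (see Appendix B). Then $q(z-t)=q(z)e^{ctT(z)-c^2t^2/2}$ for almost all $(z,t)$. Fixing a suitable $z$ shows that $q$ is normal.

### A.3 TWO NOISY VIEWS DO NOT SUFFICE IN GENERAL

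Let $D=N=2$ and $x_v=s+n_v$. Take $s$ to be centered normal with an invertible, non-diagonal covariance. Let $n_1\sim\mathcal N(0,I)$ and $n_2\sim\mathcal N(0,\operatorname{diag}(1,2))$. There is no rotatable pair.

Canonical correlation analysis gives invertible matrices $A_1,A_2$ such that the pairs $((A_1x_1)_i,(A_2x_2)_i)$ are independent, with unit variances and correlations $\rho_i\in(0,1)$. These pairs form an additive Gaussian model with independent sources of variance $\rho_i$ and noise of variance $1-\rho_i$.

Both models satisfy (M1) and (M2) for their two views. No matching preserves both sources, since a component-wise invertible map cannot make dependent sources independent.

## B TWO LEMMAS

**Lemma 9.** *Let $J$ be an open interval and $\Gamma:J\to\mathbb R^W$ a continuous injection, where $W$ is any set and $\mathbb R^W$ has the product topology. Let $B=\prod_jB_j$ be an open box. Let $\theta:B\to J$ be continuous, with $\Gamma(\theta(y))=\sum_jU_j(y_j)$. If $\theta$ is not a function of a single coordinate, then $\Gamma(\theta(B))$ lies in a straight line.*

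*Proof.* The $U_j$ are continuous, and at least two of them are nonconstant. Let $U_a$ and $U_b$ be nonconstant, with $a\ne b$. Since $U_b$ is not locally constant, there are $t_k\to t$ in $B_b$ with $v_k=U_b(t_k)-U_b(t)\neq0$.

Freeze all other coordinates and write $\theta=\theta(y_a,y_b)$. Take a compact interval $C\subset B_a$, and set $J_0=\theta(C,t)$. Define $\sigma_k:J_0\to J$ by $\sigma_k(\theta(r,t))=\theta(r,t_k)$. This is well defined because $\Gamma$ is injective and

$$\Gamma(\sigma_k(u))=\Gamma(u)+v_k .$$

The displacement $\theta(r,t_k)-\theta(r,t)$ is continuous and never zero on $C$. For each $k$ it therefore has constant sign and is bounded away from zero. It tends to zero uniformly as $k\to\infty$.

Let $u<u'$ in $J_0$. If the displacement is positive, iterate $\sigma_k$ from $u$ until it first reaches or passes $u'$. If it is negative, iterate from $u'$ until it first reaches or passes $u$. The overshoot tends to zero, so there are integers $l_k$ with $l_kv_k\to\Gamma(u')-\Gamma(u)$.

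Any two limits of multiples of $v_k$ are linearly dependent, because their $2\times2$ minors vanish. As $C$ was arbitrary, all chords of $U_a$ are parallel. Thus the image of every nonconstant $U_j$ is a nondegenerate interval in a line.

If two of these lines had different directions, the image of a compact interval under $\Gamma$ would contain a parallelogram. This is impossible, since that image is homeomorphic to an interval. ∎

The mean of a Gaussian corrupter can be shifted by a constant or changed in sign, by adjusting $T$ and $\nu$.

Gaussianity is also a local property. To see this, normalize the representations on two overlapping open intervals so that both means increase and vanish at a common point $t_0$. Both reference measures then equal $K(t_0)$. At any other common point $t$, the mean of $\log dK(t)/dK(t_0)$ under $K(t_0)$ determines $m(t)$, and the log-ratio itself then determines $T$. So the two representations combine into one.

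**Lemma 10.** *Let $K$ be injective and continuous in total variation on an open interval $J$. Write $R_\alpha(t,w)=R_\alpha(K(t),K(w))$, and suppose that this is finite on $J\times J$. Let $m$ be continuous and strictly monotone. Suppose that $R_\alpha(t,w)-R_\alpha(t,w')$ is an affine function of $m(t)$ for all $\alpha\in(0,1)$ and $w,w'\in J$. Then $K$ is Gaussian on $J$.*

*Proof.* Reparametrize so that $m(t)=t$ and $0\in J$.

*The divergences are quadratic.* Since $R_\alpha(t,w)=R_{1-\alpha}(w,t)$, the function $R_\alpha(t,w)-R_\alpha(t,0)-R_\alpha(0,w)$ is affine in each variable. It vanishes on both axes, so it equals $-2c_\alpha tw$. Put $e(t)=R_\alpha(t,0)-c_\alpha t^2$. Using $R_\alpha(w,w)=0$, we get

$$R_\alpha(t,w)=c_\alpha(t-w)^2+e(t)-e(w).$$

Nonnegativity in both orders gives $|e(t)-e(w)|\le c_\alpha(t-w)^2$, so $e$ is constant. Injectivity gives $c_{1/2}>0$, and we rescale the parameter so that $c_{1/2}=1/8$.

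*The value of $c_\alpha$.* By continuity, the family is dominated by a countable mixture of its members. Let $p_t$ be the densities and $\xi_t=\sqrt{p_t}$, so that $\langle\xi_t,\xi_w\rangle=e^{-(t-w)^2/8}$.

The inner product of two difference quotients of $\xi$ at $t$ tends to $1/4$ as both increments tend to zero. Hence the quotients converge in $L^2$ to some $\dot\xi_t$ with $\|\dot\xi_t\|^2=1/4$. On $\{\xi_t=0\}$, right quotients are nonnegative and left quotients are nonpositive, so $\dot\xi_t=0$ there.

For $a,b\geq0$, write

$$\alpha a^2+(1-\alpha)b^2-a^{2\alpha}b^{2-2\alpha}=\omega(a,b)(a-b)^2 .$$

The function $\omega$ is homogeneous of degree zero and extends continuously to $a=b>0$ with value $2\alpha(1-\alpha)$. In particular it is bounded. Therefore

$$c_\alpha=\lim_{\epsilon\to0}\frac{1-e^{-c_\alpha\epsilon^2}}{\epsilon^2}=\lim_{\epsilon\to0}\int\omega(\xi_t,\xi_{t+\epsilon})\Big(\frac{\xi_{t+\epsilon}-\xi_t}{\epsilon}\Big)^2=\frac{\alpha(1-\alpha)}2 .$$

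*The family is exponential.* Letting $\alpha$ tend to $0$ and to $1$ shows that the $K(t)$ are mutually absolutely continuous. Fix $w<t$, and put $\Delta=t-w$ and $L=\log(p_t/p_w)$. Under $K(w)$ we have $\mathbb Ee^{\alpha L}=e^{-\alpha(1-\alpha)\Delta^2/2}$ for $0<\alpha<1$. Thus $L\sim\mathcal N(-\Delta^2/2,\Delta^2)$. The same argument applies in the other order, so the Kullback–Leibler divergence between any two members is half their squared parameter distance.

Let $r=w+\alpha\Delta$, and let $q=e^{R_\alpha(t,w)}p_t^\alpha p_w^{1-\alpha}$, which is a probability density. Then

$$\mathrm{KL}(p_r\|q)=\alpha\,\mathrm{KL}(p_r\|p_t)+(1-\alpha)\,\mathrm{KL}(p_r\|p_w)-R_\alpha(t,w)=0 .$$

So $p_r=q$. With $T=L/\Delta+\Delta/2$, this reads $p_r=p_w\,e^{(r-w)T-(r-w)^2/2}$. Hence $K$ is Gaussian on every interval $(w,t)$, and therefore on $J$. ∎

## C PROOF OF THEOREM 1

### C.1 THE STRUCTURE OF A MATCHING

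**Proposition 11.** *Every matching preserves each source that belongs to no rotatable pair.*

*Proof.* Fix one noisy view and drop its index. The conditional probability of $h(x)=z$ given $s$ is continuous in $s$, so it equals one for every $s$. Likelihood ratios of $x$ are therefore those of $z$, evaluated at $h(x)$.

Let $\psi=\phi^{-1}$, and let $R_{i,\alpha}$ and $\tilde R_{j,\alpha}$ be the divergences of the individual corrupters. Equation (4) gives

$$\sum_iR_{i,\alpha}(\psi_i(y),\psi_i(y'))=\sum_j\tilde R_{j,\alpha}(y_j,y_j'),\qquad y,y'\in\tilde\Omega. \tag{6}$$

Write $d_i=R_{i,1/2}$ and $\tilde d_j=\tilde R_{j,1/2}$. Call an open box $B\subset\tilde\Omega$ *small* if all terms in (6) are finite for $y,y'\in B$, each $K_i$ is injective on $\psi_i(B)$, and each $\tilde K_j$ is injective on $B_j$. Every point lies in a small box. Note also that each $\psi_i$ is an open map.

**Step 1: a local dichotomy.** Fix $i$ and a point $y^0$ in a small box $B^*$. Let $s^w$ be $\psi(y^0)$ with its $i$-th coordinate replaced by $w$. Choose an open interval $J\ni\psi_i(y^0)$ such that $\phi(s^w)\in B^*$ for $w\in J$. Then choose a box $B\subset B^*$ around $y^0$ with $\psi_i(B)\subset J$. Define

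$$\Gamma(t)=\big(R_{i,\alpha}(t,w)-R_{i,\alpha}(t,w')\big)_{\alpha\in(0,1),\;w,w'\in J},\qquad t\in J .$$

This map is continuous. It is injective because, for $w\ne w'$, the corresponding entries are negative at $t=w$ and positive at $t=w'$.

Subtracting (6) at $y'=\phi(s^{w'})$ from (6) at $y'=\phi(s^w)$ shows that $\Gamma(\psi_i(y))$ has the form $\sum_jU_j(y_j)$ on $B$. Suppose that $\psi_i$ is not a function of one coordinate on $B$. Lemma 9 then gives $\Gamma(t)=\Gamma_0+m(t)\Gamma_1$ on $\psi_i(B)$, with $m$ continuous and injective. By Lemma 10, $K_i$ is Gaussian on $\psi_i(B)$.

**Step 2: a preserved coordinate has a preserved axis.** Suppose that $\psi_i(y)=\sigma(y_j)$ on a small box $B'$. The function $\sigma$ is continuous and open, hence strictly monotone. Around any point of $B'$, choose a box $B_0$ with $\prod_l\psi_l(B_0)\subset\psi(B')$.

Let $a,b\in B_0$ differ only in coordinate $j$. Minimize (6), with $\alpha=1/2$ and $y'=a$, over the set

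$$\{y\in B':y_j=b_j\}=\{y\in B':\psi_i(y)=\psi_i(b)\}.$$

The right side has the unique minimizer $b$. The left side is minimized at the point with $\psi_l(y)=\psi_l(a)$ for all $l\ne i$. Hence $\psi(a)$ and $\psi(b)$ differ only in coordinate $i$, and

$$d_i(\sigma(a_j),\sigma(b_j))=\tilde d_j(a_j,b_j). \tag{7}$$

**Step 3: the dichotomy is global.** Let $W_i$ be the open set of points near which $\psi_i$ is a function of one coordinate. We show that it is closed in $\tilde\Omega$.

Let $y^0$ be in its closure, and take $B$ from Step 1. Suppose that $\psi_i$ is not a function of one coordinate on $B$. Then $K_i$ is Gaussian on $\psi_i(B)$, with some mean $m$. Since $B$ meets $W_i$, Step 2 gives distinct $a,b\in B$ that differ only in some coordinate $j$, and whose images differ only in coordinate $i$.

Subtract (6) at $y'=b$ from (6) at $y'=a$, with $\alpha=1/2$. By (5), a nonconstant affine function of $m(\psi_i(y))$ equals a function of $y_j$ throughout $B$. This contradicts our supposition.

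By connectedness, $W_i$ is empty or equal to $\tilde\Omega$. Let $G=\{i:W_i=\emptyset\}$. For $i\in G$, Step 1 shows that $K_i$ is locally Gaussian everywhere, hence Gaussian on $I_i$. For $i\notin G$, the coordinate on which $\psi_i$ depends is locally constant, so it is a constant $\pi(i)$.

Define $\tilde G$ in the same way from $\phi$. A local relation $s_i=\sigma(y_j)$ can be inverted, so $\pi$ is a bijection between the complements of $G$ and $\tilde G$.

**Step 4: sources outside $G$ are preserved.** Let $i\notin G$. Locally $\phi_{\pi(i)}(s)=\tau(s_i)$, where $\tau$ is continuous and strictly monotone. By (7), $\tau$ carries $d_i$ to $\tilde d_{\pi(i)}$ near each point. Call such a map a *local isometry*. By connectedness, the direction of monotonicity is the same throughout $\Omega$. We need the following fact.

> **(U)** Two local isometries on an open interval that have the same direction and agree at one point are equal.

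The set where they agree is closed. Near a point $t_0$ of this set, composing one with the inverse of the other gives an increasing map $\rho$ that fixes $t_0$ and preserves $d_i$. Suppose that $\rho(t)\ne t$ for some $t$ near $t_0$. Then one of $\rho^{\pm1}$ moves $t$ towards $t_0$, and its iterates converge monotonically. But $d_i$ takes the same positive value on every two consecutive iterates, which contradicts its continuity. So the set of agreement is also open, proving (U).

Now cover $\Omega$ by a sequence of boxes on which $\phi_{\pi(i)}$ has this local form, each box meeting an earlier one. Suppose that a single $\tau$ works on the boxes so far. Its domain is an interval, and it agrees with the local isometry of the next box at some point. By (U), they agree on the intersection of their domains, so $\tau$ extends. By induction, source $i$ is preserved.

**Step 5: sources in $G$ belong to rotatable pairs.** Let $m$ and $\tilde m$ collect the means of the corrupters indexed by $G$ and $\tilde G$.

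By Step 2, $\psi_G$ locally depends only on $y_{\tilde G}$. Changing only $y_{\tilde G}$ leaves the sources outside $G$ fixed. By (5) and (6), the induced local map from $m(s_G)$ to $\tilde m(y_{\tilde G})$ therefore preserves Euclidean distances. Such a map is the restriction of a unique Euclidean motion. By connectedness,

$$\tilde m(\phi_{\tilde G}(s))=O\,m(s_G)+c\qquad\text{on }\Omega, \tag{8}$$

with $O$ orthogonal. By the definition of $\tilde G$, each row of $O$ has at least two nonzero entries.

The sets $G$ and $\tilde G$ depend only on $\phi$. Hence (8) holds for every noisy view $v$, with means $m_v,\tilde m_v$ and a matrix $O_v$.

Steps 1–3 also apply to the product corrupters $K_{1i}\otimes K_{vi}$, which are therefore Gaussian for $i\in G$. By (5), the planar curve $(m_{1i},m_{vi})$ is isometric to an interval, so it is straight. After adjusting signs and constants, $m_v=\Lambda_vm_1$ with $\Lambda_v$ positive and diagonal. Likewise $\tilde m_v=\tilde\Lambda_v\tilde m_1$.

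Comparing (8) for views $1$ and $v$ gives $\tilde\Lambda_vO_1=O_v\Lambda_v$. Thus $O_1^\top\tilde\Lambda_v^2O_1=\Lambda_v^2$, or

$$\tilde\Lambda_v^2O_1=O_1\Lambda_v^2 .$$

Given $i\in G$, choose $j$ with $(O_1)_{ji}\ne0$, and then $i'\ne i$ with $(O_1)_{ji'}\ne0$. For every $v$, the $i$-th and $i'$-th diagonal entries of $\Lambda_v$ both equal the $j$-th diagonal entry of $\tilde\Lambda_v$. So $(i,i')$ is rotatable. ∎

### C.2 SUFFICIENCY AND NECESSITY

Equality of the observed laws implies that $\phi=\tilde f_0^{-1}\circ f_0$ carries $P$ to $\tilde P$. It also gives (4) for $P$-almost every $s$, and hence for every $s$ by continuity. Proposition 11 now proves sufficiency.

For necessity, let $(i,i')$ be rotatable, with sufficient statistics $T_{vi}$ and $T_{vi'}$. Let $O$ be the planar rotation by $\pi/4$. Keep all other coordinates, and set

$$(\tilde s_i,\tilde s_{i'})=O\,(m_i(s_i),m_{i'}(s_{i'})),\qquad(\tilde z_{vi},\tilde z_{vi'})=O\,(T_{vi},T_{vi'}).$$

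Given $\tilde s$, the two new corruptions are independent normal variables with unit variances and means $\lambda_v\tilde s_i$ and $\lambda_v\tilde s_{i'}$.

Define $\tilde f_v$ by rotating back, drawing the original corruptions given their sufficient statistics, and applying $f_v$. By sufficiency, this draw uses only private noise. It is not needed if the statistics are injective.

Let $\phi(s)=\tilde s$ and $\tilde f_0=f_0\circ\phi^{-1}$. This is a competitor, and its matching preserves neither $i$ nor $i'$. ∎

## D PROOF OF THEOREM 3 AND COROLLARY 5

### D.1 PROOF OF THEOREM 3

**Step 1: reduction to a single map.** Put $\psi_v=\tilde f_v^{-1}\circ f_v$. Let $\mu$ be the common law of $z_1$ and $z_2$, and define $S$ on $L^2(\mu)$ by $\langle Sw,w'\rangle=\mathbb E[w(z_1)w'(z_2)]$. Since $z_1$ and $z_2$ are conditionally independent and identically distributed, $S$ is self-adjoint and positive semidefinite. So is $\tilde S$.

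The operators $U_vw=w\circ\psi_v$ are unitary from $L^2(\tilde\mu)$ to $L^2(\mu)$, and $\tilde S=U_2^*SU_1$. Computing $\tilde S^*\tilde S$ and $\tilde S\tilde S^*$ gives $\tilde S^2=U_v^*S^2U_v$ for both $v$. Positive square roots are unique, so $\tilde S=U_v^*SU_v$. Consequently

$$(\psi_1z_1,\psi_1z_2),\quad(\psi_2z_1,\psi_2z_2),\quad(\psi_1z_1,\psi_2z_2)\quad\text{all have the law of }(\tilde z_1,\tilde z_2). \tag{9}$$

Fix $\psi=\psi_v$, and write $J=|\det D\psi|$ and $p(z\mid s)=\prod_ip_i(z_i\mid s_i)$. By (9) and continuity, for all $z,z'$,

$$\langle p(z\mid\cdot),p(z'\mid\cdot)\rangle_{L^2(P)}=\langle J(z)\tilde p(\psi z\mid\cdot),\,J(z')\tilde p(\psi z'\mid\cdot)\rangle_{L^2(\tilde P)}. \tag{10}$$

**Step 2: a norm on polynomials.** Fix a rigid point $z$ and let $A=D\psi(z)$. For a homogeneous complex polynomial $F(\xi)=\sum_\beta c_\beta\xi^\beta$, define

$$\|F\|=\inf_L\big\|(F(\partial_z)+L)\,p(z\mid\cdot)\big\|_{L^2(P_0)},$$

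where $L$ ranges over constant-coefficient differential operators of order less than $\deg F$.

Apply Gram–Schmidt to the successive derivatives of each $p_i$. The tensor products of the resulting vectors are orthogonal in $L^2(P_0)$. Those of total order less than $k$ span the derivatives of $p$ of order less than $k$. Hence

$$\|F\|^2=\sum_\beta|c_\beta|^2\prod_i\delta_{i,\beta_i}^2. \tag{11}$$

Define $\|\cdot\|_\sim$ in the same way for the competitor, at the point $\psi(z)$.

Differentiating (10) shows that any differential operator at $z$ gives the same norm when applied to $p(z\mid\cdot)$ and to $J(z)\tilde p(\psi z\mid\cdot)$. By the chain rule, operators at $z$ thereby correspond bijectively to operators of the same order at $\psi(z)$. The leading symbol $F$ becomes $J(z)\,F\circ A^\top$. By (R3), replacing $P$ and $\tilde P$ by $P_0$ and $\tilde P_0$ changes norms by bounded factors. We conclude that

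$$\|F\|\asymp\|F\circ A^\top\|_\sim\qquad\text{uniformly over all homogeneous }F\text{ of all degrees}. \tag{12}$$

**Step 3: $A$ is a scaled permutation matrix.** Let $\mathcal G$ be the group of all $M\in GL_D(\mathbb C)$ such that $\|F\circ M\|\asymp\|F\|$ uniformly in $F$. Taking $F$ to be a high power of a linear eigenform shows that every eigenvalue of such an $M$ has modulus one.

By (11), $\mathcal G$ contains the group $\mathbb T$ of diagonal unitary matrices. By (12) and the analogue of (11) for the competitor, it also contains $A^\top\mathbb TA^{-\top}$.

The subgroup $H$ generated by these two tori is path connected. Yamabe's theorem [17] states that a path connected subgroup of a Lie group is an immersed Lie subgroup. Hence $\mathfrak h=\{X:e^{tX}\in H\text{ for all real }t\}$ is a real vector space. It is invariant under conjugation by $\mathbb T$.

Suppose that $A$ is not a scaled permutation matrix, and let $E_{ab}$ denote the matrix units. Then $X=\mathrm iA^\top E_{jj}A^{-\top}\in\mathfrak h$ is non-diagonal for some $j$, say with $X_{ba}\ne0$ and $a\ne b$. Average its conjugates by $\operatorname{diag}(e^{\mathrm i\theta_l})$ against the weight $2\cos(\theta_a-\theta_b)$. This gives

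$$Y=X_{ab}E_{ab}+X_{ba}E_{ba}\in\mathfrak h .$$

*Case 1: $X_{ab}=0$.* Then $e^Y\in\mathcal G$ is the shear $\xi_b\mapsto\xi_b+X_{ba}\xi_a$. The image of $\xi_b^k\xi_a^l$ contains the term $kX_{ba}\,\xi_b^{k-1}\xi_a^{l+1}$. By (11), there is a constant $C'$ with $k\,\kappa_{a,l+1}\le C'\kappa_{b,k}$ for all $k\ge1$ and $l\ge0$. Setting first $k=1$ and then $l=0$ gives the second pattern of Definition 4, a contradiction.

*Case 2: $X_{ab}\ne0$.* The eigenvalues of $Y$ are imaginary, so $X_{ab}X_{ba}<0$. Rescale $\xi_a$ by a complex constant so that $Y$ becomes a real multiple of $E_{ab}-E_{ba}$. This only multiplies $\kappa_{a,k}$ by a constant. Now $\mathcal G$ contains the rotation $O$ by $\pi/4$ in the variables $(\xi_a,\xi_b)$.

Every element of $U(2)$ has the form $M_1OM_2OM_3$ with diagonal unitary $M_l$. Indeed, the modulus of the first entry of $OM_2O$ takes every value in $[0,1]$, and this modulus determines a $2\times2$ unitary matrix up to diagonal unitary factors. So $U(2)$ acts with a uniform bound.

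Averaging $\|\cdot\|^2$ over $U(2)$ therefore gives a uniformly equivalent invariant Hilbert norm. The homogeneous polynomials of a given degree in $(\xi_a,\xi_b)$ form an irreducible representation of $U(2)$. By Schur's lemma, the invariant norm is a multiple of the standard one, for which $\xi_a^k\xi_b^l$ has squared norm $k!\,l!$. Thus

$$\delta_{a,k}^2\,\delta_{b,l}^2\asymp w_{k+l}\,k!\,l!$$

for some positive numbers $w_{k+l}$. Comparing $(k,0)$ with $(k-1,1)$ gives $\kappa_{a,k}^2\asymp k$, and symmetrically $\kappa_{b,k}^2\asymp k$. This is the first pattern of Definition 4, again a contradiction.

**Step 4: conclusion.** Scaled permutation matrices form a closed subset of $GL_D(\mathbb R)$, on which the permutation is locally constant. Since rigid points are dense, each $\psi_v$ acts component-wise, up to a permutation $\pi_v$.

For bounded $w$, expanding the square and using (9) gives

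$$\mathbb E\big(\mathbb E[w(\psi_1z_1)\mid s]-\mathbb E[w(\psi_2z_1)\mid s]\big)^2=0 .$$

So the $j$-th coordinates of $\psi_1z_1$ and $\psi_2z_1$ have the same conditional law given $s$. This law is a function of $s_{\pi_1^{-1}(j)}$ alone, and also of $s_{\pi_2^{-1}(j)}$ alone. It is not almost surely constant, since a constant corrupter has $\delta_{i,1}=0$ everywhere. As $P$ is equivalent to $P_0$, the two indices coincide. Hence $\pi_1=\pi_2$. ∎

### D.2 PROOF OF COROLLARY 5

Condition (R3) is immediate. Fix $i$, and let $q$ be the noise density, so that $p_i(z\mid t)=q(z-t)$. If the normal part has variance $\sigma^2$, then $q$ is entire and $|q(x+\mathrm iy)|\le Ce^{y^2/2\sigma^2}$. Cauchy's estimate with radius $\sqrt k$ gives $\sup_{\mathbb R}|q^{(k)}|\le C^{k+1}\sqrt{k!}$, after enlarging $C$. In particular, (R2) holds.

If some $\delta_{i,k}$ vanished, $q$ would solve a nontrivial linear differential equation with constant coefficients on an interval, and hence on $\mathbb R$. Its Fourier transform would then vanish outside a finite set, which is impossible.

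Fix $z$. By Taylor's theorem on the bounded interval $I_i$, the function $t\mapsto q^{(k)}(z-t)$ is uniformly within $C_1^{k+j+1}\sqrt{k!/j!}$ of a polynomial of degree less than $j$, for some constant $C_1$. Here we used $(k+j)!\le2^{k+j}k!\,j!$.

Consider the operator from $\mathbb R^l$ to $L^2(P_i)$ with columns $q^{(k)}(z-\cdot)/(C_1^k\sqrt{k!})$, for $0\le k<l$. It is within $\sqrt l\,C_1^{j+1}/\sqrt{j!}$ of an operator of rank at most $j$, and this bounds its $(j+1)$-th singular value. The product of the singular values is the volume spanned by the columns. Therefore

$$\prod_{k<l}\frac{\delta_{i,k}}{C_1^k\sqrt{k!}}\le\prod_{j<l}\frac{\sqrt l\,C_1^{j+1}}{\sqrt{j!}},\qquad\text{so}\qquad\sum_{k<l}\log\delta_{i,k}\le O(l^2).$$

Either pattern in Definition 4 would give $\kappa_{b,k}\ge c\sqrt k$ for some $b$ and $c>0$. The corresponding sum would then grow at least as fast as a positive multiple of $l^2\log l$. So every point is rigid. ∎

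## E PROOF OF THEOREM 6

**Lemma 12.** *If both models satisfy (M2), there is a measurable map $\phi$ that carries $P$ to $\tilde P$ and satisfies (4) for $P$-almost every $s$.*

*Proof.* Let $\mathcal A$ be the unital algebra of functions of $s$ generated by the families in (M2). By conditional independence of the corruptions, every $a\in\mathcal A$ has an unbiased estimator $a^v(x_v)$ with all moments, for each $v\le3$. The algebra consists of bounded functions and generates the Borel σ-field. By the monotone class theorem, an integrable function orthogonal to $\mathcal A$ is zero. Define $\tilde{\mathcal A}$ likewise.

Let $F$ be a function of two of the first three views, with all moments. We claim that

$$\tilde{\mathbb E}[F\mid\tilde s]=0\quad\Longrightarrow\quad\mathbb E[F\mid s]=0. \tag{13}$$

Indeed, let $u\le3$ be the remaining view. For every $a\in\mathcal A$, conditional independence of the views in each model gives

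$$\mathbb E[a(s)F]=\mathbb E[a^u(x_u)F]=\tilde{\mathbb E}\big[\tilde{\mathbb E}[a^u(x_u)\mid\tilde s]\;\tilde{\mathbb E}[F\mid\tilde s]\big]=0 .$$

For $b\in\tilde{\mathcal A}$, take an estimator $b^v$ that is unbiased in the competitor, and put $\Phi b=\mathbb E[b^v(x_v)\mid s]$. Applying (13) to the difference of two estimators shows that $\Phi b$ depends neither on $v$ nor on the choice of estimator. So $\Phi$ is linear and $\Phi1=1$. Applying (13) to $b^1(x_1)c^2(x_2)-(bc)^1(x_1)$ gives $\Phi(bc)=\Phi b\cdot\Phi c$. Also $\mathbb E\,\Phi b=\tilde{\mathbb E}\,b$.

Let $b_1,b_2,\dots$ be the generators of $\tilde{\mathcal A}$. The sequences $(\Phi b_k(s))_k$ and $(b_k(\tilde s))_k$ have the same mixed moments. Each $b_k$ is bounded, so the two sequences have the same law.

The map $\iota=(b_k)_k$ is a Borel injection on $\tilde\Omega$, so it has a Borel image and a Borel inverse. Hence $\phi=\iota^{-1}\circ(\Phi b_k)_k$ is defined almost everywhere. It carries $P$ to $\tilde P$, and $\Phi b=b\circ\phi$ for all $b\in\tilde{\mathcal A}$.

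Now let $v\le N$ and let $w$ be a bounded function of view $v$. Write $Q_vw$ for its conditional mean. Choose $u\le3$ with $u\ne v$. For all $b\in\tilde{\mathcal A}$,

$$\mathbb E[Q_vw\cdot(b\circ\phi)]=\mathbb E[w(x_v)\,b^u(x_u)]=\tilde{\mathbb E}[\tilde Q_vw\cdot b].$$

Thus $\mathbb E[Q_vw\mid\phi]=(\tilde Q_vw)\circ\phi$, and in particular $\|\tilde Q_vw\|_2\le\|Q_vw\|_2$.

Exchanging the two models gives the opposite inequality. The conditional expectation therefore preserves the norm of $Q_vw$, which forces $Q_vw=(\tilde Q_vw)\circ\phi$ almost everywhere. Taking countably many $w$ gives (4) almost everywhere. ∎

*Proof of Theorem 6.* By (M1), $Q_1$ extends to a continuous injection on $\overline\Omega$. Suppose that $Q_1(s^k)$ converges in total variation. Then so does each $K_{1i}(s_i^k)$. By (M1), the sequence $s^k$ is bounded and has only one limit point, so it converges. Hence $Q_1$ is a homeomorphism from $\overline\Omega$ onto a closed set of probability measures. The same holds for $\tilde Q_1$.

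Sets of full $P$-measure are dense in $\overline\Omega$. By Lemma 12, applied in both directions, the two closed images coincide. So $\tilde Q_1^{-1}\circ Q_1$ is a homeomorphism between the closures of $\Omega$ and $\tilde\Omega$, and it equals $\phi$ almost everywhere. By invariance of domain, it maps the interior $\Omega$ onto the interior $\tilde\Omega$. Continuity extends (4) to all $s$, so this map is a matching. It is the only one, since $\tilde Q_1$ is injective.

Proposition 11 now gives sufficiency.

For necessity, use the competitor of Appendix C.2. Its two new corrupters are additive Gaussian up to a scale factor, so they meet the requirements of (M1) and (M2) by Appendix A.2. Condition (M1) for the original model forces $m_i$ and $m_{i'}$ to have finite limits at finite endpoints and infinite limits at infinite ones. They therefore extend to homeomorphisms of $\mathbb R$, and $\phi$ extends to a homeomorphism of $\mathbb R^D$. Hence $\tilde\Omega$ is the interior of its closure, and the competitor is admissible.

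The assertion about two views was proved in Appendix A.3. ∎

## F PROOF OF COROLLARIES 7 AND 8

### F.1 PROOF OF COROLLARY 7

The matching preserves all sources. Relabel so that $\pi$ is the identity, and drop the view index. By continuity and full support, $K_i(t)\ll\nu_i$ for every $t$.

Integrate (4) against $P_0=\bigotimes_lP_l$. Integrate it also against the same product with its $i$-th factor replaced by the point mass at $t$. The matching carries these two measures to the corresponding products for the competitor. Computing the density of the second mixture with respect to the first in each model gives

$$\frac{dK_i(t)}{d\nu_i}\big(h_i(x)\big)=\frac{d\tilde K_i(\tau_i(t))}{d\tilde\nu_i}\big(\tilde h_i(x)\big). \tag{14}$$

For each $t$, this holds almost everywhere under the first mixture. By continuity, that mixture dominates every $Q(s)$, so (14) holds almost surely. By minimality, countably many of the left sides determine $h_i(x)$, and countably many of the right sides determine $\tilde h_i(x)$. ∎

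### F.2 PROOF OF COROLLARY 8

By Appendix A.2, Theorem 6 applies and there is no rotatable pair. Each $\tau_i$ is a local isometry in the sense of Step 4 of Appendix C.1.

Both $d_i$ and $\tilde d_i$ are translation invariant. So for each $r$, the map $t\mapsto\tau_i(t+r)-\tau_i(r)+\tau_i(0)$ is also a local isometry, and it agrees with $\tau_i$ at $0$. By (U), the two maps are equal. Thus $\tau_i-\tau_i(0)$ is additive and continuous, and $\tau_i(t)=a_it+b_i$ with $a_i\ne0$.

Equation (14) did not use minimality. Let $q$ and $\tilde q$ be the noise densities, and write $z=h_i(x)$ and $\tilde z=\tilde h_i(x)$. By (14) and Fubini's theorem, for almost every $x$ the functions

$$t\mapsto q(z-t)\qquad\text{and}\qquad t\mapsto\tilde q(\tilde z-a_it-b_i)$$

are proportional almost everywhere. Fix such an $x$, and normalize both functions to probability densities. This shows that $\tilde n_i$ has the law of $a_in_i+(\tilde z-a_iz-b_i)$.

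A probability law is not invariant under any nonzero translation. Hence $\tilde z-a_iz-b_i$ takes the same value $c_{vi}$ for almost all $x$, which proves all the claims. ∎
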